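# Nearly Minimax Optimal Regret for Reinforcement Learning with Pooled Trajectory Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory feedback is motivated by the cost of measuring rewards, yet it still takes one measurement per episode. We ask how many measurements reinforcement learning (RL) needs. The agent sees its trajectories but no rewards. It may run $Q$ tests, each reporting the summed return of a chosen set of past episodes, and an episode may enter at most $c$ tests. Consider tabular MDPs with $S$ states, $A\ge2$ actions, horizon $H$ and independent per-step rewards, over a number $K$ of episodes exceeding a fixed polynomial in $SAH$. We prove that the minimax regret is
$$\tilde\Theta\Big(\sqrt{SAH^3K\,\big\lceil\min\{K/Q,\ H/c,\ S\}\big\rceil}\Big)$$
when $Q\gtrsim SAH\log\log K$, and $\Theta(HK)$ when $Q\lesssim SAH/\log(SAH)$. The algorithm runs in polynomial time with unknown transitions. The lower bounds allow tests with arbitrary real weights, chosen adaptively after seeing the trajectories.

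## 1. Introduction

In many applications of RL, states are cheap to observe and rewards are expensive. RL with trajectory feedback (Efroni et al., 2021a) models this by revealing only the total reward, or *return*, of each episode. Zhang et al. (2025) proved that the regret $\tilde O(\sqrt{SAH^3K})$ of standard RL remains attainable for large $K$. The number of reward measurements can thus drop from $KH$ to $K$ at no cost. How much further can it drop?

Consider their healthcare example, in which the outcome of a treatment is determined by a costly test. A laboratory that cannot test every patient can pool specimens and test the mixture (Dorfman, 1943). It may use the treatment records to choose the pools, but each specimen can be divided only a few times. A reporting system that releases totals over user groups, and limits the number of reports per user, poses the same problem.

We call this model *pooled trajectory feedback*. Its parameters are the number $Q$ of tests and the number $c$ of tests that one episode may enter. Ordinary trajectory feedback is the case $Q=K$, $c=1$.

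**Our contribution.** We determine the trade-off between regret and measurements up to logarithmic factors. Define the *price of pooling*
$$\kappa=\big\lceil\min\{K/Q,\ H/c,\ S\}\big\rceil .$$

**Theorem 1.1** (Summary of Theorems 5.5 and 6.1). *There is an absolute constant $C$ such that the following holds in the model of Section 3, for $A\ge2$ and $K\ge(SAH)^C$.*

- *If $Q\ge C\,SAH\log\log K$, the minimax expected regret is $\tilde\Theta(\sqrt{\kappa SAH^3K})$, and a polynomial-time algorithm attains it.*
- *If $Q\le SAH/(C\log(SAH))$, the minimax expected regret is $\Theta(HK)$.*

Thus $\sqrt K$ regret takes about $SAH$ tests, almost independently of $K$. Above that threshold, the standard rate is attainable exactly when one of $K/Q$, $H/c$ and $S$ is $\tilde O(1)$.

**When trajectory feedback is harder.** If single-step rewards could be pooled, $O(SAH\log\log K)$ disjoint pools would give the standard rate (Remark 5.6). With the same number of disjoint pools of returns, the regret is larger by $\tilde\Theta(\sqrt{\min\{S,H\}})$. So the equivalence between the two kinds of feedback fails once measurements are scarce.

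**Computational efficiency.** Our algorithm uses dynamic programming, linear programming and spectral sparsification. For $Q=K$ it attains the leading term of Zhang et al. (2025), whose algorithm takes exponential time. As in their work, $K$ must be large. Our exponent $C$ is large and is not optimized.

## 2. Related Work

**RL with limited feedback.** The closest work is Zhang et al. (2025), from which we take the MDP model and the phase lengths. Their least-squares estimator depends on the returns only through $SAH$ sums per batch. The statistical upper bound for $c\ge H$ is therefore implicit in their paper.

Other work treats adversarial aggregate losses (Lancewicki & Mansour, 2025; Levy et al., 2026), segment feedback (Du et al., 2025; Liu et al., 2026) and hidden trajectories (Zhuo et al., 2026). All of these use at least one measurement per episode. Mondal & Aggarwal (2023) mix delayed rewards over time, but observe a total for every state at every step.

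**Costly and aggregated labels.** Efroni et al. (2021b) study budgets on individual reward queries, without pooling. In supervised learning, Chen et al. (2023) show that pooling by feature value loses nothing for additive models, which corresponds to $c=H$. Limits on divisibility appear in group testing (Gandikota et al., 2019). We know of no earlier regret characterization in terms of $Q$ and $c$.

**Techniques.** Several of our tools come from earlier work.

- The return before a state cancels when actions at that state are compared (Lancewicki & Mansour, 2025).
- Trajectory-level errors can be transferred between Markov policies (Jia et al., 2025).
- Coverage may degrade with a policy's suboptimality (Agarwal et al., 2014; Simchi-Levi & Xu, 2022).
- Our estimator resembles the Dantzig selector (Candès & Tao, 2007).
- For transitions we use subsampling (Li et al., 2024) and a total-variance argument (Azar et al., 2017).

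## 3. Preliminaries

**Episodic RL with pooled trajectory feedback.** The MDP has $S$ states, $A$ actions and $H$ levels. We call $y=(s,h)$ a *node* and $x=(y,a)$ a *pair*. A *site* is either of these. There are $d=SAH$ pairs. The initial distribution, the transition laws $P_x$ and the reward laws are unknown. Given the trajectories, the rewards are independent, and a reward at $x$ lies in $[0,1]$ with mean $R(x)$.

In episode $k$ the agent plays a policy $\pi^k$ and observes the trajectory $\tau_k$. Its return $Y_k$ is hidden. A *test* is a vector $t\in\mathbb R^K$ supported on finished episodes, and it reveals $\langle t,Y\rangle$. Tests may depend on everything observed so far. There are at most $Q\ge1$ tests, and each episode has nonzero weight in at most $c$ of them, where $c\ge1$ is an integer. Our algorithm uses only weights 0 and 1.

Let $q^\pi(z)$ be the probability that $\pi$ visits site $z$. For $v\in\mathbb R^d$ let $W^\pi(v)=\sum_xq^\pi(x)v(x)$. With $\pi^*$ an optimal policy, define
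$$\Delta(\pi)=W^{\pi^*}(R)-W^\pi(R),\qquad \mathrm{Regret}(K)=\sum_{k\le K}\Delta(\pi^k).$$

**Other notation.** The vector $\phi_\tau\in\{0,1\}^d$ marks the pairs on $\tau$. Under another kernel $P'$ we write $q^\pi_{P'}$ and $W^\pi(v,P')$. The variance of $V$ under $P_x$ is $\mathbb V_x(V)$. Level $H$ leads to a terminal node of value zero.

For the upper bound, all policies are Markov and possibly randomized, and the initial node $y_1$ is fixed. The latter can be arranged by prepending a level, which changes only constants. The lower bounds allow history-dependent policies.

## 4. Technical Overview

**Three ways to pool.** Each term in $\kappa$ comes from one scheme.

| Price | Contents of a pool |
|---|---|
| $K/Q$ | One episode; only a fraction of the episodes is tested. |
| $H/c$ | Episodes that visit the same pair; each episode is used at $c$ levels. |
| $S$ | Episodes played with the same deterministic policy. |

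**Estimating advantages.** Returns do not identify $R$. However, fix a Markov policy $\bar\pi$. The mean return of its episodes through $(y,a)$, minus that of its episodes through $y$, is the advantage of $a$. Advantages determine all differences between policy values.

We choose any $\hat R\in[0,1]^d$ that fits the tests up to reward noise. Boundedness forces the trajectory-level error of $\hat R$ to vanish, at a slow rate. This makes the randomness of the trajectories a lower-order effect, leaving noise of variance $H$ per episode rather than $H^2$.

**Exploration with a gap function.** We maintain a nonnegative cost whose value under every policy approximates $\Delta(\pi)$. Planning against this cost with a count bonus gives a cheap policy $\bar\pi$ that covers all good policies. No set of policies has to be stored.

**Why no pooling does better.** Let $\Phi$ be the matrix with rows $\phi_{\tau_k}$, and let $\Pi$ project onto the span of the tests. Under Gaussian noise the information collected is proportional to $\|\Pi\Phi\|_F^2$. This equals $KH$ when every return is seen. For uniformly random states we show that
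$$\|\Pi\Phi\|_F^2\le\tilde O(HQ+cK+HK/S),$$
simultaneously for all actions and all admissible tests. The term $cK$ accounts for choosing pools in hindsight: sparse tests can encode only $\tilde O(c)$ bits about each trajectory.

## 5. Algorithm

The logarithmic factor $\iota$, the quantities $B=d\iota$, $N_0$, $L$, $M$, and the schedule $(n_\ell,\epsilon_\ell)$ are set in Appendix A. That appendix also defines "with high probability" (w.h.p.). The lemmas below assume $K\ge B^{C_1}$, for a large absolute constant $C_1$.

**Definition 5.1.** A vector $u\in[0,H]^d$ is an *$\epsilon$-gap function* if $|W^\pi(u)-\Delta(\pi)|\le\epsilon+\Delta(\pi)/2$ for every $\pi$.

> **Algorithm 1.** Set $u=0$. For $\ell=1,2,\dots$, until $K$ episodes have been played:
> 1. Run `Explore` to obtain a policy $\bar\pi$.
> 2. Run `Pooled-Regression` to obtain $\hat R$.
> 3. Run `Update` to obtain the next $u$.

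Within phase $\ell$, write $n=n_\ell$, $\epsilon=\epsilon_\ell$, and
$$\epsilon'=\epsilon_{\ell+1}=\iota^2\sqrt{\kappa dH^2/n},\qquad \lambda(\pi)=1+\Delta(\pi)/\epsilon .$$

### 5.1. Learning the Reference Policy

> **Algorithm 2 (`Explore`).** For $k=1,\dots,n$:
> 1. Let $N_k$ and $\hat P_k$ be the visit counts and empirical kernel of the previous $k-1$ episodes of this call. Unvisited rows are arbitrary.
> 2. Let $\mathcal P_k$ contain the kernels $P'$ with $\big|\sqrt{P'_x(s')}-\sqrt{\hat P_{k,x}(s')}\big|\le\sqrt{\iota/(N_k(x)+1)}$ for all $x,s'$.
> 3. For $x=(y,a)$ set $b_k(x)=\frac{n\epsilon}{B}\Big(\frac1{N_k(x)+N_0}+\frac A{N_k(y)+N_0}\Big)$.
> 4. Let $(\pi_k,P_k)$ maximize $W^\pi(b_k-u,P')$ over $\pi$ and $P'\in\mathcal P_k$. Play $\pi_k$.
>
> Return $N=N_{n+1}$, $\hat P=\hat P_{n+1}$ and $\bar\pi(a|y)=N(y,a)/N(y)$, taken uniform if $N(y)=0$.

Put $q=q^{\bar\pi}$, $\bar q(z)=(N(z)+N_0)/n$ and $\hat\lambda(\pi)=1+W^\pi(u,\hat P)/\epsilon$. For two kernels define
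$$\mathsf D^\pi(P,P')=H\sum_xq^\pi_P(x)\,\big\|\sqrt{P_x}-\sqrt{P'_x}\big\|_2^2 .$$

**Lemma 5.2.** *If $u$ is an $\epsilon$-gap function, then w.h.p. the following hold for all $\pi$ and $z$.*

*(a) `Explore` has regret $O(n\epsilon)$, and $\lambda(\bar\pi)=O(1)$.*

*(b) $\sum_xq^\pi(x)/\bar q(x)\le5B\lambda(\pi)$ and $\sum_yq^\pi(y)/\bar q(y)\le5B\lambda(\pi)/A$.*

*(c) $|nq(z)-N(z)|\le N(z)/2+3B^2$. Hence $q\le2\bar q$ and $\bar q\le2q+2N_0/n$.*

*(d) $\mathsf D^\pi(P,\hat P)\le5B^5\lambda(\pi)/n$ and $\lambda(\pi)/8\le\hat\lambda(\pi)\le3\lambda(\pi)$.*

### 5.2. Reward Regression from Pools

We are in Case I if $\kappa=\lceil K/Q\rceil$. Otherwise we are in Case II if $\kappa=\lceil H/c\rceil$, and in Case III if not, in which case $\kappa=S$. Let $p=\kappa$ in Case I and $p=\lceil H/c\rceil$ in the other cases. Thus $p\le H$. Let $m=\lfloor n/p\rfloor$.

> **Algorithm 3 (`Pooled-Regression`).**
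> 1. *Case I.* Play $\bar\pi$ for $m$ episodes and test each one. Let $I_h$ be this set of episodes, for every $h$.
>
>    *Cases II and III.* Split the levels into $p$ groups of size at most $c$. For each group play $\bar\pi$ for $m$ episodes, and let $I_h$ be the episodes of the group containing $h$. For each pair $x$ at level $h$, test the pool $\{i\in I_h:x\in\tau_i\}$.
> 2. For each site $z$ at level $h$, let $I(z)=\{i\in I_h:z\in\tau_i\}$. Impose on $r\in[0,1]^d$ the constraint
> $$\Big|\sum_{i\in I(z)}(\phi_{\tau_i}^\top r-Y_i)\Big|\le\sqrt{H\iota|I(z)|}.\tag{1}$$
> 3. In Case III, add the constraints of Algorithm 4.
> 4. Return any feasible $r$ as $\hat R$, or 0 if there is none.

The test results determine (1), since a node's pool is the disjoint union of its pairs' pools.

> **Algorithm 4 (`Policy-Pools`).**
> 1. Draw deterministic policies $\pi_1,\dots,\pi_M$, with all $\pi_j(y)\sim\bar\pi(\cdot|y)$ independent. Keep $\mathcal J=\{j:\hat\lambda(\pi_j)\le L\}$.
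> 2. Apply Lemma B.4(a) to the vectors $v_j=\big(q^{\pi_j}_{\hat P},\hat\lambda(\pi_j)^{1/2}\big)\in\mathbb R^{d+1}$, $j\in\mathcal J$, obtaining weights $w_j$. Let $\mathcal J'=\{j:w_j>0\}$.
> 3. For $j\in\mathcal J'$, play $\pi_j$ for $m_j=\lceil\max\{w_j,1\}n/M\rceil$ episodes and test them as one pool. Let $\bar\phi_j$ and $\bar Y_j$ be their average feature and average return.
> 4. Let $\Lambda=\sum_{\mathcal J'}m_jv_jv_j^\top$. For each $x=(y,a)$ set
> $$\zeta_j(x)=\mathbb I[\pi_j(y)=a]-\bar\pi(a|y),\qquad t_x=\frac1M\sum_{\mathcal J}\zeta_j(x)v_j,\qquad \alpha_j(x)=m_jv_j^\top\Lambda^+t_x,$$
> and impose
> $$\Big|\sum_{\mathcal J'}\alpha_j(x)(\bar\phi_j^\top r-\bar Y_j)\Big|\le\Big(H\iota\sum_{\mathcal J'}\alpha_j(x)^2/m_j\Big)^{1/2}.\tag{2}$$

**Lemma 5.3.** *Given the conclusions of Lemma 5.2, w.h.p. `Pooled-Regression` has regret $O(n\epsilon)$, and $\theta=\hat R-R$ satisfies*
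$$|W^\pi(\theta)-W^{\bar\pi}(\theta)|\le\epsilon'\lambda(\pi)/16\quad\text{for all }\pi.$$

### 5.3. Updating the Gap Function

> **Algorithm 5 (`Update`).**
> 1. Play $\bar\pi$ for $n$ new episodes.
> 2. If $N(x)\ge N_0$, let $\check P_x$ be the empirical law of the first $\lfloor N(x)/8\rfloor$ new successors of $x$. If $N(x)<N_0$, or there are too few successors, use a fixed law.
> 3. Compute the optimal value function $\check V$ of $(\hat R,\check P)$. Return $u'(x)=\check V(y)-\hat R(x)-\check P_x\check V$ for $x=(y,a)$.

**Lemma 5.4.** *Given the conclusions of Lemmas 5.2 and 5.3, w.h.p. $u'$ is an $\epsilon'$-gap function.*

The three lemmas are proved in Appendices C and D.

### 5.4. The Final Regret Bound

**Theorem 5.5.** *There are absolute constants $C_1,C_2$ such that the following holds. Let $\delta\in(0,1)$, $K\ge(SAH\iota)^{C_1}$ and $Q\ge C_2SAH\log\log K$. Algorithm 1 respects the budgets $(Q,c)$ and uses $\mathrm{poly}(S,A,H,K)$ arithmetic operations. With probability at least $1-\delta$,*
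$$\mathrm{Regret}(K)=O\big(\iota^2\sqrt{\kappa SAH^3K}\,\log\log K\big).$$

*Proof.* The zero vector is an $H$-gap function. By induction, Lemmas 5.2–5.4 apply in every phase, so phase $\ell$ has regret $O(n_\ell\epsilon_\ell)$. An unfinished phase has no more regret than its completion. Appendix A gives $n_\ell\epsilon_\ell=O(\iota^2\sqrt{\kappa dH^2K})$ and $O(\log\log K)$ phases.

In Case I, a phase runs at most $n/\kappa$ tests, after spending $n$ episodes in `Explore`. The total is at most $K/\kappa\le Q$. In the other cases a phase runs at most $d+4(d+1)$ tests. By construction, no episode enters more than $c$ tests.

The maximization in Algorithm 2 is backward induction, with a linear program at each pair. Finding $\hat R$ is also a linear program. Algorithm 4 handles $M\le K$ policies and takes polynomial time. ∎

**Remark 5.6.** Suppose single-step rewards could be pooled. Replace Algorithm 3 by $n$ episodes of $\bar\pi$, with one pool for each pair, and let $\hat R$ be the empirical means. Hoeffding's inequality and the visit counts in Appendix D.2 give $|\theta(x)|=O\big(\sqrt{\iota/(n\bar q(x))}+N_0/(n\bar q(x))\big)$. By Lemma 5.2(b), the conclusion of Lemma 5.3 then holds with $\kappa=1$. The regret is $\tilde O(\sqrt{SAH^3K})$, with $O(SAH\log\log K)$ disjoint pools.

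## 6. Lower Bounds

**Theorem 6.1.** *Let $A\ge2$ and $K\ge8(SAH)^2$. For every agent with budgets $(Q,c)$, even one that knows the transitions:*

*(a) Some MDP gives expected regret $\Omega\big(\sqrt{\kappa SAH^3K}/\log K\big)$.*

*(b) If $Q\le d/(256\log(64d))$, some MDP with deterministic rewards gives expected regret at least $KH/256$.*

In both constructions every state is uniform and independent of the past. The array $\mathbf s=(s_{k,h})$ of states can therefore be drawn in advance. Expected regret is the expected sum, over all steps, of the reward gap of the chosen action.

Call a projection $\Pi$ on $\mathbb R^K$ *admissible* if its range is the row space of a real matrix with at most $Q$ rows and at most $c$ nonzero entries per column.

**Lemma 6.2.** *With probability at least $3/4$ over $\mathbf s$, every admissible $\Pi$ and every assignment of actions satisfy*
$$\|\Pi\Phi\|_F^2=O(KH\log K/\kappa).$$

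The proof is in Appendix D.3.

Draw independent labels $b_y$, each equal to 0 with probability $1/2$ and otherwise uniform over the actions $1,\dots,A$. A *mistake* is a step at a node with $b_y\ne0$ whose action differs from $b_y$. Let $\mathbb P_b$ be the law of the agent's transcript given $b$ and $\mathbf s$.

**Lemma 6.3.** *Fix $\mathbf s$ such that every node is visited at least $K/(2S)$ times. Let $J_x\ge0$ be functions of the transcript with $\sum_xJ_x\le d/16$. Suppose that $\mathrm{KL}(\mathbb P_b\|\mathbb P_{b'})\le\mathbb E_bJ_{(y,a)}$ whenever $b'$ is obtained from $b$ by changing $b_y$ from 0 to $a$. Then the expected number of mistakes is at least $KH/16$.*

*Proof.* Let $Z_{y,a}$ be the fraction of visits to $y$ that use $a$. Pinsker's inequality and convexity of KL give
$$\mathbb E[Z_{y,a}\mid b_y=a]\le\mathbb E[Z_{y,a}\mid b_y=0]+\sqrt{\mathbb E[J_{(y,a)}\mid b_y=0]/2}.$$
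The last term is at most $\sqrt{\mathbb EJ_{(y,a)}}$. Averaged over all $d$ pairs, the right side is at most $1/A+1/4\le3/4$. The expected number of mistakes is thus at least $SH\cdot\frac12\cdot\frac K{2S}\cdot\frac14$. ∎

*Proof of Theorem 6.1.* By a Chernoff bound, the visit condition fails with probability at most $SHe^{-K/(8S)}\le1/4$. Fix an array satisfying both this condition and Lemma 6.2. Such arrays have probability at least $1/2$.

(a) Let a reward at $(y,a)$ be $\frac12+\eta\,\mathbb I[a=b_y]$ plus $\mathcal N(0,\sigma^2)$ noise, where $\sigma^2=1/(32\log(64KH))$.

Orthonormalize the tests in the order they are made, dropping dependent ones. This gives vectors $\tilde t_j$, each determined by the past and supported on finished episodes. Observing the tests is equivalent to observing the numbers $\langle\tilde t_j,Y\rangle$. By rotation invariance of the noise, each of these has conditional law $\mathcal N(\tilde t_j^\top\Phi R,\sigma^2H)$ given the past. The chain rule gives the KL hypothesis of Lemma 6.3 with
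$$J_x=\frac{\eta^2}{2\sigma^2H}\|\Pi\Phi e_x\|_2^2 .$$
Take $\eta=\gamma\sqrt{\kappa d/K}/\log K$ for a small absolute constant $\gamma$. Then $\sum_xJ_x\le d/16$ by Lemma 6.2, and $\eta\le1/4$.

Now clip every noise variable to $[-1/4,1/4]$. The rewards then lie in $[0,1]$ and keep their means. Some variable is changed with probability at most $1/32$, so at least $KH/32$ expected mistakes remain. Each costs $\eta$. The average regret is at least $\eta KH/64$.

(b) Draw $\xi\sim\mathcal N(0,\sigma^2I_d)$ once, with $\sigma^2=1/(128\log(64d))$. Use the deterministic rewards $R(y,a)=\frac14+\xi(y,a)+\frac12\mathbb I[a=b_y]$, and let $\mathbb P_b$ average over $\xi$.

A test $t$ reveals $\langle\Phi^\top t,R\rangle$. Orthonormalizing in $\mathbb R^d$ gives $J_x=\|\Pi'e_x\|_2^2/(8\sigma^2)$ for a projection $\Pi'$ of rank at most $Q$. So $\sum_xJ_x\le Q/(8\sigma^2)\le d/16$.

Clipping the entries of $\xi$ to $[-1/8,1/8]$ changes $\xi$ with probability at most $1/32$. Afterwards the rewards lie in $[0,1]$ and each mistake costs at least $1/4$. The average regret is at least $\frac12\cdot\frac14\cdot\frac{KH}{32}$. ∎

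Theorem 1.1 follows from Theorem 6.1 and from Theorem 5.5 with $\delta=1/K$.

## 7. Conclusion

For large $K$, about $SAH$ reward measurements are necessary and sufficient for $\sqrt K$ regret. Above this threshold, pooling multiplies the minimax regret by $\sqrt\kappa$, up to logarithms. Our results leave open the regret for small $K$, and for $Q$ between $SAH/\log(SAH)$ and $SAH\log\log K$.

## A. Parameter Settings

Set
$$\iota=\lceil C_0\log(dK/\delta)\rceil,\qquad B=d\iota,\qquad N_0=B^3,\qquad L=B^{10},\qquad M=B^{22},$$
$$n_\ell=\lceil2K^{1-2^{-\ell}}\rceil,\qquad \epsilon_1=H,\qquad \epsilon_{\ell+1}=\iota^2\sqrt{\kappa dH^2/n_\ell}.$$
There are at most $\lceil\log_2\log_2K\rceil$ phases. For $K\ge B^{C_1}$ the sequence $\epsilon_\ell$ is nonincreasing, and
$$n_\ell\ge\sqrt K,\qquad \sqrt K\le n_\ell\epsilon_\ell=O\big(\iota^2\sqrt{\kappa dH^2K}\big).$$

Constants in $O(\cdot)$ do not depend on $C_0$. We choose $C_0$ large, so that they can be absorbed into powers of $\iota$. "W.h.p." means with conditional failure probability at most $(dK)^{O(1)}e^{-\Omega(\iota)}$. All these failures together have probability at most $\delta$.

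Below, $\mathrm{poly}$ denotes $B^{O(1)}$, with an exponent independent of $C_1$. We choose $C_1$ last. It ensures that $n\ge M$, that $n\epsilon\ge B^8$, and that each of the finitely many terms $\mathrm{poly}\cdot n^{-3/4}$ is at most $1/(B\sqrt n)$.

## B. Technical Lemmas

**Lemma B.1.** *Let $X_1,\dots,X_n\in[0,l]$ be adapted, with conditional means $\bar X_k$. With probability at least $1-2e^{-t}$,*
$$\sum X_k\le2\sum\bar X_k+lt,\qquad \sum\bar X_k\le2\sum X_k+2lt.$$

*Proof.* Conditionally on the past, $\mathbb Ee^{X_k/l}\le e^{2\bar X_k/l}$ and $\mathbb Ee^{-X_k/l}\le e^{-\bar X_k/(2l)}$. Apply Markov's inequality. ∎

**Lemma B.2.** *Let $\mathbb E$ and $\mathbb E'$ be expectations over trajectories of $\pi$ under kernels $P$ and $P'$. Let $\mathsf D=\mathsf D^\pi(P,P')$. Then*
$$|\mathbb E'F-\mathbb EF|\le2\sqrt{\mathsf D\,\mathbb EF^2}+\|F\|_\infty\mathsf D .$$
*If $F\ge0$, the right side is at most $\frac12\mathbb EF+3\|F\|_\infty\mathsf D$.*

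*Proof.* Let $\nu_h$ be the trajectory law that uses $P$ at the first $h$ levels and $P'$ afterwards. Then $\|\sqrt{\nu_h}-\sqrt{\nu_{h-1}}\|_2^2$ is the sum of $q^\pi_P(x)\|\sqrt{P_x}-\sqrt{P'_x}\|_2^2$ over level $h$. By the triangle inequality and Cauchy–Schwarz, the two original laws satisfy $\|\sqrt{\nu'}-\sqrt\nu\|_2^2\le\mathsf D$. Now use
$$\nu'-\nu=2\sqrt\nu\,(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2 .$$
The last claim follows from $\mathbb EF^2\le\|F\|_\infty\mathbb EF$ and the AM–GM inequality. ∎

**Lemma B.3.** *Fix a site $z$, and take $m=O(K)$ i.i.d. trajectories. Let $f_\theta(\tau)=\mathbb I[z\in\tau]\,\phi_\tau^\top\theta$. W.h.p., for all $\theta\in[-1,1]^d$,*
$$\Big|\frac1m\sum_if_\theta(\tau_i)-\mathbb Ef_\theta\Big|=O\Big(\sqrt{B\,\mathbb Ef_\theta^2/m}+BH/m\Big).$$

*Proof.* Apply Bernstein's inequality with failure probability $e^{-2B}$ at each point of the grid of spacing $1/m$. The grid has at most $e^B$ points. Rounding $\theta$ to it changes $f_\theta$ by at most $H/m$. ∎

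**Lemma B.4** (Known results).

*(a) (Batson et al., 2012.) Given vectors $v_j\in\mathbb R^k$, one can find in polynomial time weights $w_j\ge0$, at most $4k$ of them nonzero, with $\sum v_jv_j^\top\preceq\sum w_jv_jv_j^\top\preceq9\sum v_jv_j^\top$.*

*(b) (Tropp, 2012.) If $X_i$ are independent $k\times k$ matrices with $0\preceq X_i\preceq I$ and $\sum\mathbb EX_i\preceq I$, then $\Pr[\|\sum X_i\|\ge t]\le ke^{2-t}$.*

*(c) (Talagrand, 1995.) On a finite product probability space, let $d_T(\omega,\mathcal E)=\sup_{\alpha\ge0,\|\alpha\|_2\le1}\min_{\omega'\in\mathcal E}\sum_i\alpha_i\mathbb I[\omega_i\ne\omega'_i]$. Then $\Pr[\mathcal E]\Pr[d_T(\omega,\mathcal E)\ge t]\le e^{-t^2/4}$.*

*(d) (Matoušek, 2002, Theorem 6.2.1.) For $m\ge k\ge2$, any $m$ real polynomials of degree at most $D$ in $k$ variables have at most $(50Dm/k)^k$ sign patterns in $\{-,0,+\}^m$.*

## C. Analysis of `Explore`

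*Proof of Lemma 5.2.* The Chernoff bound and the inequality $(\sqrt{\hat p}-\sqrt p)^2\le\mathrm{kl}(\hat p,p)$ show that w.h.p. $P\in\mathcal P_k$ for all $k\le n+1$. By Lemma B.1 and the harmonic sum, w.h.p. every site satisfies
$$\sum_k\frac{q^{\pi_k}(z)}{N_k(z)+1}\le\iota .$$
Also $\|\sqrt{P_x}-\sqrt{P_{k,x}}\|_2^2\le4S\iota/(N_k(x)+1)$. Writing $\mathsf D_k=\mathsf D^{\pi_k}(P,P_k)$, we get
$$\sum_kW^{\pi_k}(b_k)\le2n\epsilon,\qquad\sum_k\mathsf D_k\le4B^2 .$$

Along any trajectory, $b_k$ sums to at most $n\epsilon/N_0$ and $u$ sums to at most $H^2$. The bonuses decrease with $k$. So optimism and Lemma B.2 give, for every $\pi$,
$$W^\pi(b_{n+1}-u)\le W^{\pi_k}(b_k-u,P_k)\le\tfrac32W^{\pi_k}(b_k)-\tfrac12W^{\pi_k}(u)+3(n\epsilon/N_0+H^2)\mathsf D_k .$$
Averaging over $k$,
$$W^\pi(b_{n+1})+\frac1{2n}\sum_kW^{\pi_k}(u)\le W^\pi(u)+4\epsilon\le5\epsilon\lambda(\pi).\tag{3}$$
The bound on the first term is (b).

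By induction on the level, $\bar\pi$ has occupancy $N/n$ under $\hat P$. Hence $\mathsf D^{\bar\pi}(\hat P,P)\le B^2/n$. Lemma B.2 with $F=\mathbb I[z\in\tau]$ gives (c).

Taking $\pi=\pi^*$ in (3) gives $\sum_kW^{\pi_k}(u)\le10n\epsilon$. Since $\Delta(\pi)\le2W^\pi(u)+2\epsilon$, the regret is $O(n\epsilon)$. Lemma B.1 gives $\sum_xN(x)u(x)=O(n\epsilon)$ w.h.p., that is, $W^{\bar\pi}(u,\hat P)=O(\epsilon)$. Lemma B.2 transfers this to $P$, which proves (a).

Finally, $1/(N(x)+1)\le N_0/(n\bar q(x))$. With (b) this gives the first bound in (d). Lemma B.2 and $n\epsilon\ge B^8$ then give
$$|W^\pi(u,\hat P)-W^\pi(u)|\le\tfrac12W^\pi(u)+\epsilon\lambda(\pi)/8 .$$
By Definition 5.1, it follows that $\hat\lambda\le3\lambda$ and $\lambda\le3+2W^\pi(u)/\epsilon\le4\hat\lambda+\lambda/2$. ∎

## D. Remaining Proofs

### D.1. Proof of Lemma 5.3

The trajectories and coefficients in Algorithms 3 and 4 do not depend on the rewards of these episodes. Conditioning on them, Hoeffding's inequality shows that w.h.p. $R$ satisfies all the constraints. So $\hat R$ is feasible, and $\theta\in[-1,1]^d$.

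Let $V$ and $\mathrm{Adv}$ be the value and advantage functions of $\bar\pi$ for the reward $\theta$. Then $|\mathrm{Adv}|\le2H$. Along any trajectory,
$$\phi_\tau^\top\theta=W^{\bar\pi}(\theta)+\sum_h\mathrm{Adv}(x_h)+\sum_h\big(V(y_{h+1})-P_{x_h}V\big).\tag{4}$$
Put $g(x)=q(x)\mathrm{Adv}(x)$. Taking expectations in (4) and using Lemma 5.2(c),
$$|W^\pi(\theta)-W^{\bar\pi}(\theta)|\le\sum_x\frac{q^\pi(x)}{\bar q(x)}\Big(2|g(x)|+\frac{4HN_0}n\Big).\tag{5}$$
It remains to bound $g$.

**Consequences of (1).** Let $G(z)=\mathbb E_{\bar\pi}\big[\mathbb I[z\in\tau]\,\phi_\tau^\top\theta\big]$. Given a visit to $y$, the action is independent of the earlier trajectory. Therefore
$$g(y,a)=G(y,a)-\bar\pi(a|y)G(y).\tag{6}$$
Both $R$ and $\hat R$ satisfy (1), and w.h.p. $|I(z)|\le2mq(z)+\iota$. Lemma B.3 gives
$$|G(z)|=O\Big(\sqrt{H\iota\,q(z)/m}+\sqrt{B\,v(z)/m}+BH/m\Big),\tag{7}$$
where $v(z)=\mathbb E_{\bar\pi}\big[\mathbb I[z\in\tau](\phi_\tau^\top\theta)^2\big]$.

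First use $v(z)\le H^2q(z)$, together with $m\ge n/(2H)$ and $n\bar q\ge N_0$. This yields $|G(z)|\le B^2\sqrt{\bar q(z)/n}$. We have $W^{\bar\pi}(\theta)=G(y_1)$, and
$$\bar\pi(a|y)\le\bar q(y,a)/\bar q(y)\le1.\tag{8}$$
Combining these facts with (6) and Lemma 5.2(c),
$$|W^{\bar\pi}(\theta)|\le\frac{B^3}{\sqrt n},\qquad|\mathrm{Adv}(x)|\le\frac{B^3}{\sqrt{n\bar q(x)}}.\tag{9}$$
Because $\|\theta\|_\infty\le1$, we also have
$$\mathbb E_{\bar\pi}(\phi_\tau^\top\theta)^2=\sum_x\theta(x)G(x)\le B^3/\sqrt n.\tag{10}$$

Now use (10) to bound $v(z)$ in (7). The last two terms of (7) become $\mathrm{poly}\cdot n^{-3/4}$. By (6) and (8),
$$|g(x)|=O\Big(\sqrt{pH\iota\,\bar q(x)/n}+\frac1{B\sqrt n}\Big).\tag{11}$$

**Cases I and II.** Here $p=\kappa$. Cauchy–Schwarz and Lemma 5.2(b) give $\sum_xq^\pi(x)/\sqrt{\bar q(x)}\le\sqrt{5HB\lambda(\pi)}$. Substituting (11) into (5) gives the bound $O(\iota\sqrt{\kappa dH^2/n})\,\lambda(\pi)\le\epsilon'\lambda(\pi)/16$.

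In all three cases, Step 1 of Algorithm 3 plays $\bar\pi$ at most $n$ times. Its regret is $O(n\epsilon)$.

**Case III: regret.** No node is visited twice in an episode. So drawing $\pi_j$ and playing it is the same as playing $\bar\pi$, under any kernel. In particular, $\mathbb Eq^{\pi_j}=q$ and $\mathbb E\hat\lambda(\pi_j)=\hat\lambda(\bar\pi)=O(1)$. Thus $\Pr[j\notin\mathcal J]=O(1/L)$. By Lemma B.1, w.h.p.
$$\sum_{\mathcal J}\hat\lambda(\pi_j)=O(M),\qquad\sum_{\mathcal J}\zeta_j(x)^2\le2M\bar\pi(a|y)+\iota .$$
The last diagonal entry in Lemma B.4(a) gives $\sum_jw_j\hat\lambda(\pi_j)=O(M)$. Hence $\sum_{\mathcal J'}m_j\hat\lambda(\pi_j)=O(n)$. By Lemma 5.2(d), Algorithm 4 uses $O(n)$ episodes and has regret $O(n\epsilon)$.

**Case III: the sampled policies represent $g$.** Conditioned on $\pi_j(y)=a$, the mean of $W^{\pi_j}(\theta)$ is $W^{\bar\pi}(\theta)+q(y)\mathrm{Adv}(y,a)$. So for every fixed $\theta$,
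$$\mathbb E[\zeta_j(x)W^{\pi_j}(\theta)]=g(x).$$

Define $\psi_j=\big(1,(q^{\pi_j}(x')/\sqrt{\bar q(x')})_{x'}\big)\in\mathbb R^{d+1}$, which does not depend on $\theta$. By (4) and (9), $W^{\pi_j}(\theta)=\langle\psi_j,\beta\rangle$ for a vector $\beta$ that is the same for every policy and has $\|\beta\|_\infty\le B^3/\sqrt n$.

Each coordinate of $\psi_j$ has second moment at most 2. For $j\in\mathcal J$, each coordinate is $O(\sqrt{BL})$ by Lemma 5.2(b,d). We apply Cauchy–Schwarz to the discarded part and Hoeffding's inequality to the rest. W.h.p.,
$$\Big\|\frac1M\sum_{\mathcal J}\zeta_j(x)\psi_j-\mathbb E[\zeta_1(x)\psi_1]\Big\|_\infty=O\big(L^{-1/2}+\sqrt{BL\iota/M}\big)=O(B^{-5}).$$
This event does not involve $\theta$. Taking the inner product with $\beta$ gives
$$\Big|\frac1M\sum_{\mathcal J}\zeta_j(x)W^{\pi_j}(\theta)-g(x)\Big|\le\frac1{B\sqrt n}.\tag{12}$$

**Case III: replacing true occupancies.** Let $e(x)=\mathrm{Adv}(x)^2+\mathbb V_x(V)\le5H^2$. Under $\bar\pi$, the summands in (4) are martingale differences. Hence
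$$\mathbb E_{\bar\pi}(\phi_\tau^\top\theta)^2=W^{\bar\pi}(\theta)^2+\sum_xq(x)e(x).$$
For any $\pi$, Cauchy–Schwarz in (4) gives
$$\mathbb E_\pi(\phi_\tau^\top\theta)^2\le(2H+1)\Big(W^{\bar\pi}(\theta)^2+\sum_xq^\pi(x)e(x)\Big).$$
For $j\in\mathcal J$, Lemma 5.2 gives $q^{\pi_j}\le\mathrm{poly}\cdot(q+1/n)$. So (10) yields $\mathbb E_{\pi_j}(\phi_\tau^\top\theta)^2\le\mathrm{poly}/\sqrt n$.

Apply Lemma B.2 with Lemma 5.2(d). Also apply Lemma B.3 with $z=y_1$ and $m_j\ge n/M$. For $j\in\mathcal J$ and $j\in\mathcal J'$ respectively, we obtain
$$|W^{\pi_j}(\theta,\hat P)-W^{\pi_j}(\theta)|\le\mathrm{poly}\cdot n^{-3/4},\qquad|\bar\phi_j^\top\theta-W^{\pi_j}(\theta)|\le\mathrm{poly}\cdot n^{-3/4}.\tag{13}$$

**Case III: conclusion.** We have $\Lambda\succeq\frac nM\sum_{\mathcal J}v_jv_j^\top$, and these two matrices have the same range. Therefore $\sum_{\mathcal J'}\alpha_j(x)v_j=t_x$, and
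$$\sum_{\mathcal J'}\frac{\alpha_j(x)^2}{m_j}=t_x^\top\Lambda^+t_x\le\frac{\sum_{\mathcal J}\zeta_j(x)^2}{nM}\le\frac{2\bar\pi(a|y)+\iota/M}n .$$
Since $\sum_{\mathcal J'} m_j=O(n)$, this also gives $\sum_{\mathcal J'}|\alpha_j(x)|=O(1)$. The identity for $t_x$ implies
$$\sum_{\mathcal J'}\alpha_j(x)W^{\pi_j}(\theta,\hat P)=\frac1M\sum_{\mathcal J}\zeta_j(x)W^{\pi_j}(\theta,\hat P).$$
By (12) and (13), $g(x)$ is thus within $O(1/(B\sqrt n))$ of $\sum_{\mathcal J'}\alpha_j(x)\bar\phi_j^\top\theta$. Both $R$ and $\hat R$ satisfy (2), so
$$|g(x)|=O\Big(\sqrt{H\iota\,\bar\pi(a|y)/n}+\frac1{B\sqrt n}\Big).$$
By (8), Cauchy–Schwarz and both parts of Lemma 5.2(b),
$$\sum_x\frac{q^\pi(x)\sqrt{\bar\pi(a|y)}}{\bar q(x)}\le\sum_x\frac{q^\pi(x)}{\sqrt{\bar q(x)\bar q(y)}}\le\frac{5B\lambda(\pi)}{\sqrt A}.$$
Hence (5) is $O(\iota^{3/2}\sqrt{SdH^2/n})\,\lambda(\pi)\le\epsilon'\lambda(\pi)/16$. ∎

### D.2. Proof of Lemma 5.4

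By Lemmas B.1 and 5.2(c), w.h.p. each pair with $N(x)\ge N_0$ receives at least $nq(x)/2-\iota\ge N(x)/8$ new visits.

Generate the successors of each pair from its own i.i.d. list. We analyze the kernel built from the prescribed initial segments of these lists, which equals $\check P$ on the event above. Its rows are independent, so $\check P_x$ is independent of $\check V$ at the next level. Bernstein's inequality gives, w.h.p.,
$$|(\check P_x-P_x)\check V|=O\bigg(\sqrt{\frac{\iota\,\mathbb V_x(\check V)}{n\bar q(x)}}+\frac{HN_0}{n\bar q(x)}\bigg).$$
For $N(x)<N_0$ this bound is trivial.

Let $Z(\pi)=\sum_xq^\pi(x)|(\check P_x-P_x)\check V|$. We have $0\le\check V\le H$ and $\check V(y)\ge\check P_x\check V$. Therefore
$$\mathbb V_x(\check V)\le P_x(H-\check V)^2-(H-\check V(y))^2+2H|(\check P_x-P_x)\check V| .$$
Summing along trajectories gives $\sum_xq^\pi(x)\mathbb V_x(\check V)\le H^2+2HZ(\pi)$. By Cauchy–Schwarz and Lemma 5.2(b),
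$$Z(\pi)=O\Big(\sqrt{\iota B\lambda(\pi)\big(H^2+2HZ(\pi)\big)/n}+B^5\lambda(\pi)/n\Big).$$
Solving this inequality gives $Z(\pi)=O(\iota H\sqrt{d/n})\,\lambda(\pi)\le\epsilon'\lambda(\pi)/16$.

Clearly $u'\in[0,H]^d$. Telescoping gives
$$W^\pi(u')=\check V(y_1)-W^\pi(\hat R)-\sum_xq^\pi(x)(\check P_x-P_x)\check V .$$
By Lemma 5.3, there is a number $\omega$, independent of $\pi$, such that
$$|W^\pi(u')-\Delta(\pi)-\omega|\le\epsilon'\lambda(\pi)/8\le\epsilon'/8+\Delta(\pi)/8 .$$
Taking $\pi=\pi^*$ and using $u'\ge0$ gives $\omega\ge-\epsilon'/8$. The greedy policy of $(\hat R,\check P)$ has $W^\pi(u')=0$, which gives $\omega\le\epsilon'/8$. So $u'$ is an $\epsilon'$-gap function. ∎

### D.3. Proof of Lemma 6.2

We always have $\|\Pi\Phi\|_F^2\le KH$. It therefore suffices to assume $c<H$ and prove the bound $O\big((HQ+HK/S+cK)\log K\big)$. Let $F_\Pi(\mathbf s)$ be the maximum of $\|\Pi\Phi\|_F$ over all assignments of actions.

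**A fixed projection.** Let $w_k=\Pi_{kk}+1/S$ and $v_k=\Pi e_k/\sqrt{w_k}$. Then $\|v_k\|_2\le1$ and $\sum_kw_k\le Q+K/S$. For a node $y=(s,h)$, put
$$X_y=\sum_k\mathbb I[s_{k,h}=s]\,v_kv_k^\top .$$
Since $Sw_k\ge1$, we have $\mathbb EX_y\preceq\Pi$. By Lemma B.4(b), with probability at least $1/2$, every node satisfies $\|X_y\|=O(\log K)$.

For any set $I$ of episodes that visit $y$,
$$\|\Pi\mathbf 1_I\|_2^2=\Big\|\sum_{k\in I}\sqrt{w_k}\,v_k\Big\|_2^2\le\|X_y\|\sum_{k\in I}w_k .$$
Whatever the actions, the columns of $\Phi$ at one level are indicators of such sets, and these sets partition the episodes. Hence the event $\mathcal E=\{F_\Pi\le F_0\}$ has probability at least $1/2$, where
$$F_0^2=O\big(H(Q+K/S)\log K\big).$$

**Concentration.** By duality,
$$F_\Pi(\mathbf s)=\max_{U=\Pi U,\ \|U\|_F\le1}\ \sum_{k,h}\max_aU\big(k;(s_{k,h},h),a\big).$$
Let $U$ be a maximizer for $\mathbf s$, and set $\alpha_{k,h}=2\max_{s,a}|U(k;(s,h),a)|$. Then $\|\alpha\|_2\le2$. For every other array $\mathbf s'$,
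$$F_\Pi(\mathbf s)\le F_\Pi(\mathbf s')+\sum_{k,h}\alpha_{k,h}\,\mathbb I[s_{k,h}\ne s'_{k,h}] .$$
Thus $F_\Pi(\mathbf s)\le F_0+2d_T(\mathbf s,\mathcal E)$. Lemma B.4(c) gives
$$\Pr[F_\Pi>F_0+2t]\le2e^{-t^2/4}.\tag{14}$$

**Covering the admissible projections.** After deleting dependent rows, a nonzero admissible projection is $\Pi=T^\top(TT^\top)^{-1}T$. Here $T$ has at most $K$ rows and at most $c$ nonzero entries per column. There are at most $K(K+1)^{cK}$ choices for the shape and support of $T$. Each leaves at most $cK$ real variables.

Fix a shape and support, and let $\rho=1/(K^2H)$. Consider
$$\det(TT^\top)(\Pi_{ij}-t),\qquad i,j\le K,\quad t\in\rho\mathbb Z\cap[-1,1].$$
These are between $cK$ and $3K^4H$ polynomials, each of degree at most $2K$. By Lemma B.4(d), they have $\exp(O(cK\log K))$ sign patterns.

For each shape, support and realized sign pattern, keep one admissible projection. Two projections with the same pattern differ by at most $\rho$ in every entry. Their functions $F_\Pi$ therefore differ by at most $K\rho\sqrt{KH}\le1$.

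Apply (14) to all $\exp(O(cK\log K))$ representatives, with $t^2$ a large multiple of $cK\log K$. With probability at least $3/4$, every admissible $\Pi$ satisfies $F_\Pi\le F_0+O(\sqrt{cK\log K})$. Squaring completes the proof. ∎
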